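\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\it Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}

\title{A characterization of singular recursive utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stationary recursive utilities on finite trees made of waiting periods, gulps of consumption and lotteries. We assume reduction, monotonicity, local boundedness and continuity on each fixed tree, but no differentiability and no Lipschitz condition. We prove that two properties are equivalent. The first is that the recursion has at most one bounded solution on every almost surely terminating tree whose duration and total consumption have all exponential moments. The second is that, in a suitable scale, the utility solves a singular BSDE $dY=-f(Y)dt-g(Y)d\xi+dM$ with locally one-sided Lipschitz drivers. Gulps act through the flow of $g$, and the equation is an inclusion where a driver jumps. On bounded consumption processes, such a utility is the limit of its discrete-time versions, and it has the local substitution property of Hindy and Huang if the filtration is quasi-left-continuous. We also find necessary and sufficient conditions for uniqueness of bounded solutions of the Brownian singular BSDE with a bounded continuous driver $g(y)$.
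\end{abstract}

\section{Introduction}

Let $\xi_t$ denote the amount an agent has consumed up to time $t$. When $d\xi_t=c_t\,dt$, the stochastic differential utility of Duffie and Epstein (1992), with terminal value $\eta$, is the solution of
\[
Y_t=E\Big[\eta+\int_t^T F(c_s,Y_s)\,ds\,\Big|\,\mc F_t\Big].
\]
This formula gives no value to a gulp or to a local time. Hindy, Huang and Kreps (1992) and Hindy and Huang (1992) argued that a utility should be defined for such processes too, and that consumption at nearby dates should be close substitutes. For singular $\xi$, Dahl and {\O}ksendal (2017) suggested integrating the driver against $\xi$ itself. With a drift term and stationary coefficients, their singular backward stochastic differential equation (BSDE) reads
\begin{equation}\label{eq:DO}
Y_t=E\Big[\eta+\int_t^T f(Y_s)\,ds+\int_t^T g(Y_s)\,d\xi_s\,\Big|\,\mc F_t\Big].
\end{equation}

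They offered this as one possible model. Are there others, and which drivers can occur?

We answer both questions for stationary preferences. We start from an arbitrary recursion on finite trees which satisfies four elementary axioms. These allow a nonsmooth risk index and arbitrary monotone semiflows for waiting and consuming, and they do not guarantee a continuous-time limit. We then ask that the recursion be \emph{determinate}: it should have at most one bounded solution on every tree that ends almost surely and whose duration and total consumption have all exponential moments. Our main result, Theorem~\ref{thm:main}, is that this holds exactly when the utility is given, in a suitable scale, by \eqref{eq:DO} with drivers satisfying locally
\[
f(y')-f(y)\le L(y'-y),\qquad g(y')-g(y)\le L(y'-y)\qquad (y<y').
\]
Here gulps act through the flow of $g$, and the equation is read as an inclusion at the jumps of $f$ and $g$. So the existence of the drivers and their one-sided Lipschitz bounds follow from qualitative axioms. Local substitution follows as well, for bounded consumption processes in quasi-left-continuous filtrations. Stationarity excludes the dependence of $g$ on $t$ and $\xi_t$ which Dahl and {\O}ksendal allow.

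Our axioms descend from Koopmans (1960) and Kreps and Porteus (1978). Koopmans, Diamond and Williamson (1964) deduced a contraction property from qualitative axioms, for deterministic streams in discrete time. Hara (2016) characterizes exponential and Uzawa discounting in continuous time. Duffie and Epstein (1992) and Kraft and Seifried (2014) pass from discrete to continuous time under differentiability and Lipschitz hypotheses, and Coquet et al.\ (2002) represent nonlinear expectations by BSDEs under a domination hypothesis. We make no hypothesis of either kind. The function $v$ below arises for the same reason as in Kupper and Schachermayer (2009). Li and Riedel (2024) combine recursion and local substitution in another way, through a stock of past consumption. Chen, Park and Wong (2024) study an Epstein--Zin case of \eqref{eq:DO}.

That one-sided Lipschitz or Osgood conditions are \emph{sufficient} for uniqueness in BSDEs is well known; see Pardoux and Zhang (1998), Pardoux and R\u{a}\c{s}canu (1998) and Fan (2017). So is the role of exponential moments of a random horizon; see Darling and Pardoux (1997). What is new here is necessity. The idea is to use lotteries to hold the continuation utility at a chosen level, so that the recursion is exposed for a long time to its own behaviour near that level.

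Section~\ref{sec:problem} states the axioms and Section~\ref{sec:bsde} solves the BSDE. Section~\ref{sec:nec} contains the main construction and Section~\ref{sec:main} the characterization. Section~\ref{sec:gulps} treats general consumption processes and local substitution. In Section~\ref{sec:uniq} we derive exact uniqueness criteria in the Brownian case. Section~\ref{sec:appl} applies the results to agents who rank sure plans by present value.

\section{Problem formulation}\label{sec:problem}

\begin{definition}
Consider a rooted tree whose nodes are of the following kinds. A \emph{leaf} carries an outcome $w\in\mb R$. A \emph{waiting node} or a \emph{consumption node} carries an amount $a\ge0$ and has one child. A \emph{chance node} has finitely many children, with positive probabilities adding up to one. These probabilities define a random path from the root. The tree is a \emph{plan} if the path reaches a leaf almost surely, and a \emph{simple plan} if it is finite. We write $\eta$ for the outcome reached, and $S$ for the sum of the amounts along the path. We call $S$ the \emph{size} of the plan.
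\end{definition}

Thus $S$ is the duration plus the total consumption. The agent learns the result of a lottery when its node is reached. A \emph{utility} is a real function $U$ on simple plans which gives the value $w$ to the single leaf $w$. In other words, $U(P)$ is the outcome that the agent would accept in place of $P$. We consider the following axioms.

\begin{itemize}
\item[(A1)] \emph{Recursivity.} $U$ does not change when a subplan $Q$ is replaced by the leaf $U(Q)$.
\item[(A2)] \emph{Reduction.} $U$ does not change when two consecutive waiting nodes, or two consecutive consumption nodes, are merged by adding their amounts. On plans with $S=0$, it depends only on the law of $\eta$.
\item[(A3)] \emph{Monotonicity and continuity.} On each fixed tree with fixed probabilities, $U$ is continuous in the amounts and outcomes and nondecreasing in each outcome. It is strictly increasing in each outcome if $S=0$.
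\item[(A4)] \emph{Local boundedness.} For each $K$, $U$ is bounded on the simple plans with $S\le K$ and $|\eta|\le K$.
\end{itemize}

Axiom (A1) includes stationarity, since the same $U$ is used at every node. Axiom (A2) does not merge lotteries separated by waiting or consumption, so the agent may care when uncertainty is resolved.

By a \emph{semiflow} on an open interval $I$ we mean a continuous map $(a,y)\mapsto\Phi_a(y)$ from $[0,\infty)\times I$ to $I$ which is nondecreasing in $y$ and satisfies $\Phi_0=\mathrm{id}$ and $\Phi_{a+b}=\Phi_a\circ\Phi_b$.

\begin{lemma}\label{lem:KP}
Axioms (A1)--(A3) hold if and only if there are an increasing homeomorphism $v$ of $\mb R$ onto an open interval $I$ and semiflows $D,G$ on $I$ such that $v(U)$ is computed backwards as follows. A leaf $w$ has value $v(w)$. A chance node has the expected value of its children. A waiting or consumption node with amount $a$, whose child has value $y$, has value $D_a(y)$ or $G_a(y)$, respectively. The scale $v$ is unique up to increasing affine maps.
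\end{lemma}

\begin{proof}
Such a recursion clearly satisfies (A1)--(A3). Conversely, let $m_n(w_1,\dots,w_n)$ be the utility of the uniform lottery on $w_1,\dots,w_n$. The functions $m_n$ are continuous, symmetric and strictly increasing, and $m_n(w,\dots,w)=w$. By (A1) and (A2), $m_n$ does not change if each of its first $k$ arguments is replaced by $m_k(w_1,\dots,w_k)$. The theorem of Kolmogorov (1930) and Nagumo (1930) says that every such sequence has the form $m_n=v^{-1}(\frac1n\sum_i v(w_i))$, with $v$ continuous, strictly increasing and unique up to affine maps. (Uniqueness allows one to pass from compact intervals to $\mb R$.)

This gives the rule for rational probabilities. Any finite lottery lies, in first order stochastic dominance, between two arbitrarily close rational lotteries with the same support. Coupling them on one chance node and using (A2) and (A3) gives the rule in general. Finally, define $D$ and $G$ by the plans with one node and one leaf. They are semiflows by (A1)--(A3), and (A1) gives the recursion.
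\end{proof}

From now on outcomes and values are recorded in the scale $v$. A bounded set of outcomes then becomes a set contained in a compact subset of $I$.

\begin{example}\label{ex:bad}
Let $I=\mb R$ and $G_a(y)=y+a$. Let $D$ move points downwards, at speed $1/2$ on $(0,\infty)$ and at speed $2$ on $(-\infty,0]$. Then (A1)--(A4) hold. But for $h=1/N$,
\[
(D_h\circ G_h)^N(0)=1/2,\qquad (G_h\circ D_h)^N(0)=-1 .
\]
These are the values of consuming $h$ at the end, or at the start, of each of $N$ periods of length $h$. Both plans tend to $\xi_t=t$, so local substitution fails.
\end{example}

A \emph{valuation} of a plan, finite or not, is a function on its nodes which takes values in a compact subset of $I$ and obeys the rules of Lemma~\ref{lem:KP} at every node. Our last axiom says that the recursion does not assign two values to one plan.

\begin{itemize}
\item[(A5)] \emph{Determinacy.} A plan with $E[e^{\mu S}]<\infty$ for all $\mu>0$ has at most one valuation.
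\end{itemize}

It is natural to allow unbounded sizes, since Brownian local time at a fixed date is unbounded. The moment condition is what makes the solution $E[e^{\mu\xi_T}]$ of \eqref{eq:DO} with $f=0$, $\eta=1$ finite for every linear driver $g(y)=\mu y$.

$$\textbf{PROBLEM}$$
Describe all utilities which satisfy (A1)--(A5), and extend them to consumption processes in continuous time.

\section{Singular BSDE with one-sided Lipschitz drivers}\label{sec:bsde}

\begin{definition}
A pair $\gamma=(\gamma_1,\gamma_2)=(f,g)$ of real functions on $I$ is \emph{admissible} if the following hold.
\begin{itemize}
\item[(L)] For each compact interval $J\subset I$ there is $L\ge0$ such that $\gamma_i(y')-\gamma_i(y)\le L(y'-y)$ for $y<y'$ in $J$ and $i=1,2$.
\item[(N)] For each $y\in I$, with $1/0=\infty$,
\[
\int_y^{\sup I}\frac{du}{\max(f(u),g(u),0)}=\int_{\inf I}^y\frac{du}{\max(-f(u),-g(u),0)}=\infty .
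\]
\end{itemize}
\end{definition}

Condition (N) rules out explosion. Under (L), each $\gamma_i$ is locally bounded and has one-sided limits, with $\gamma_i(y+)\le\gamma_i(y)\le\gamma_i(y-)$. Put $[\gamma_i](y)=[\gamma_i(y+),\gamma_i(y-)]$. Then
\begin{equation}\label{eq:mono}
(p-p')(y-y')\le L(y-y')^2\qquad\text{for } y,y'\in J,\ p\in[\gamma_i](y),\ p'\in[\gamma_i](y').
\end{equation}

We first let waiting and consumption run on a common time axis. All filtrations satisfy the usual conditions. Given a filtration $(\mc G_s)_{0\le s\le K}$, a \emph{clock} is a pair $A=(A^1,A^2)$ of adapted continuous nondecreasing processes with $A_0=0$ and $dA^1+dA^2\le ds$. Consider
\begin{equation}\label{eq:clock}
Y_s=E\Big[\eta+\int_s^K\phi_r\cdot dA_r\,\Big|\,\mc G_s\Big],\qquad \phi^i_r\in[\gamma_i](Y_r)\quad dA^i\,dP\text{-a.e.}
\end{equation}
A \emph{solution} is an adapted c\`adl\`ag process $Y$, with values in a compact subset of $I$, which satisfies \eqref{eq:clock} for some progressive $\phi$. For continuous drivers, $\phi=\gamma(Y)$.

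The methods of this section are standard. The monotone approximation follows Lepeltier and San Mart\'in (1997), and the use of Picard iterates for varying filtrations follows Briand, Delyon and M\'emin (2002).

\begin{theorem}\label{thm:exist}
(Existence and uniqueness) Let $(f,g)$ be admissible, $K>0$ and $J\subset I$ a compact interval. There is a compact interval $J'\subset I$ such that, for every filtration, every clock and every $\mc G_K$-measurable $\eta$ with values in $J$, equation \eqref{eq:clock} has exactly one solution, and this solution takes its values in $J'$.
\end{theorem}

\begin{proof}
If $Y,Y'$ are solutions, then \eqref{eq:mono} and It\^o's formula show that
\begin{equation}\label{eq:sub}
e^{2L(A^1+A^2)}(Y-Y')^2
\end{equation}
is a nonnegative local submartingale for a suitable $L$. It is bounded and vanishes at $K$, so $Y=Y'$. This part uses only (L).

Let $J=[\alpha,\beta]$. By (N), choose $J'=[\alpha',\beta']\subset I$ so that the two integrals in (N), taken over $[\beta,\beta']$ and $[\alpha',\alpha]$ respectively, exceed $K$. Replace $\gamma_i$ by its composition with the projection of $\mb R$ onto $J'$. It is then bounded and satisfies (L) on all of $\mb R$. The $m$-Lipschitz functions
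\[
\overline\gamma_i^m(y)=\sup_x\{\gamma_i(x)-m|x-y|\},\qquad \underline\gamma_i^m(y)=\inf_x\{\gamma_i(x)+m|x-y|\}
\]
decrease to $\gamma_i(y-)$ and increase to $\gamma_i(y+)$, respectively.

For a bounded $m$-Lipschitz driver, the Picard iterates started at $0$ satisfy
\begin{equation}\label{eq:picard}
E|Y^{k+1}_s-Y^k_s|\le m\int_s^KE|Y^k_r-Y^{k-1}_r|\,dr\le C\,\frac{(m(K-s))^k}{k!},
\end{equation}
where $C$ does not depend on the filtration or the clock. So there is a solution. Comparison holds for such drivers, because the difference of two solutions solves a linear equation with a bounded coefficient $b$, which is removed by the factor $\exp(\int b\cdot dA)$. Hence the solutions $\overline Y^m$ for $\overline\gamma^m$ decrease to a bounded process $Y$.

A subsequence of $\overline\gamma^m(\overline Y^m)$ converges weakly in $L^2(ds\,dP)$ to a progressive $\phi$. If $y_m\to y$, every limit point of $\overline\gamma_i^m(y_m)$ lies in the interval $[\gamma_i](y)$, since $\gamma_i\le\overline\gamma_i^m\le\overline\gamma_i^k$ for $m\ge k$. Therefore $\phi^i\in[\gamma_i](Y)$ a.e. As $A$ has a bounded density, we can pass to the weak limit in the equation. So a c\`adl\`ag modification of $Y$ is a solution for the truncated drivers. The same argument applies to the increasing solutions $\underline Y^m$ for $\underline\gamma^m$. By uniqueness,
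\begin{equation}\label{eq:sandwich}
\underline Y^m_s\uparrow Y_s\quad\text{and}\quad\overline Y^m_s\downarrow Y_s\qquad\text{a.s., for each } s.
\end{equation}

It remains to remove the truncation. Let $\Gamma^m=\max(\overline\gamma_1^m,\overline\gamma_2^m,0)+1/m$. By monotone convergence, $\int_\beta^{\beta'}du/\Gamma^m(u)>K$ for large $m$. Then the solution of $\psi'=\Gamma^m(\psi)$, $\psi(0)=\beta$, satisfies $\psi(K)<\beta'$. Since $\Gamma^m(y)\,ds\ge\overline\gamma^m(y)\cdot dA$, the same comparison argument gives $\overline Y^m_s\le\psi(K-s)<\beta'$. Symmetrically, $\underline Y^m>\alpha'$ for large $m$. So $Y$ stays in the interior of $J'$, where the drivers were not changed.
\end{proof}

With a deterministic clock, Theorem~\ref{thm:exist} shows that $\dot y\in[\gamma_i](y)$ has a unique absolutely continuous solution $\Phi_a(y)$, $a\ge0$, from each $y\in I$. We call $\Phi$ the \emph{flow} of $\gamma_i$. It is nondecreasing in $y$ and monotone in $a$, because the flows of the Lipschitz approximations are. By \eqref{eq:mono},
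\begin{equation}\label{eq:lipflow}
|\Phi_a(y)-\Phi_a(y')|\le e^{La}|y-y'|
\end{equation}
as long as both orbits stay in $J$. In particular, $\Phi$ is a semiflow.

\begin{lemma}\label{lem:stab}
(Stability) Let $(f,g)$ be admissible. On one probability space, let $Y^n$ and $Y$ solve \eqref{eq:clock} with the same $\eta$, with clocks $A^n$ and $A$, and with filtrations $(\mc G^n_s)$ and $(\mc G_s)$. Assume that a.s.\ $A^n_s\to A_s$ for all $s$. Assume also that $E[H|\mc G^n_s]\to E[H|\mc G_s]$ in $L^1(ds\,dP)$ for every bounded random variable $H$. Then $E[Y^n_0]\to E[Y_0]$.
\end{lemma}

\begin{proof}
First take bounded Lipschitz drivers on $\mb R$. The Picard iterates are
\[
Y^{n,k+1}_s=E[H^{n,k}|\mc G^n_s]-\int_0^s\gamma(Y^{n,k})\cdot dA^n,\qquad H^{n,k}=\eta+\int_0^K\gamma(Y^{n,k})\cdot dA^n .
\]
Suppose that $Y^{n,k}\to Y^k$ in $L^1(ds\,dP)$. The densities of $A^n$ are bounded and a.s.\ converge weakly to those of $A$. Hence the integrals above converge in $L^1(P)$ for each $s$. It follows that $Y^{n,k+1}\to Y^{k+1}$ in $L^1(ds\,dP)$ and that $E[Y^{n,k+1}_0]=E[H^{n,k}]\to E[Y^{k+1}_0]$. Induction and the uniform bound \eqref{eq:picard} prove the claim in this case.

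In general, \eqref{eq:sandwich} gives $\limsup_nE[Y^n_0]\le E[\overline Y^m_0]$ and $\liminf_nE[Y^n_0]\ge E[\underline Y^m_0]$. Let $m\to\infty$.
\end{proof}

\section{A necessary condition for determinacy}\label{sec:nec}

In this section $\Phi$ is an arbitrary semiflow on $I$. It stands for either $D$ or $G$, and we call the corresponding nodes \emph{action nodes}. Define the continuous functions
\[
q_h(y)=\frac{\Phi_h(y)-y}{h},\qquad 0<h\le1 .
\]
We build plans from two kinds of pieces.

A \emph{round} with parameters $(x,h,\lambda)$, $\lambda>0$, starts with a chance node. With probability $\lambda h/(1+\lambda h)$ the plan ends in the leaf $x-q_h(x)/\lambda$. Otherwise the path passes an action node with amount $h$ and continues. If the value after the round is $x+r$, the value before it is $x+R(r)$, where
\begin{equation}\label{eq:round}
R(r)=\frac{r+h\,\big(q_h(x+r)-q_h(x)\big)}{1+\lambda h}.
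\end{equation}
In particular $R(0)=0$, so the round holds the value at $x$.

A \emph{transfer} from $x$ to $x'$ with parameter $\theta\in(0,1)$ is a single chance node. With probability $1-\theta$ the plan ends in the leaf $x+\frac{\theta}{1-\theta}(x-x')$, and otherwise it continues. If the value after the transfer is $x'+r$, the value before it is $x+\theta r$.

A \emph{comb} is a plan consisting of an infinite sequence of rounds and transfers, with all its leaves in $I$.

\begin{proposition}\label{prop:key}
Assume that every comb whose size has all exponential moments has at most one valuation. Then for each compact interval $J_0\subset I$ there is $L$ such that
\begin{equation}\label{eq:qh}
|q_h|\le L\ \text{ on } J_0,\qquad q_h(y')-q_h(y)\le L(y'-y)\quad(y<y'\text{ in }J_0)
\end{equation}
for all $h\in(0,1]$. Moreover, there is a function $\varphi$ on $I$ satisfying (L) such that every orbit of $\Phi$ is locally Lipschitz and solves $\dot y=\varphi(y)$ a.e.
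\end{proposition}

\begin{proof}
Write $\partial_+q(x)=\liminf_{r\downarrow0}(q(x+r)-q(x))/r$. Let $J\subset I$ be a compact interval containing $J_0$ in its interior. The main point is that there is a constant $C$ with
\begin{equation}\label{eq:dini}
\partial_+q_h(x)\le C\,(1+|q_h(x)|)\qquad\text{for all } x\in J,\ h\in(0,1].
\end{equation}
Steps 1 and 2 prove this by contradiction.

\emph{Step 1. A comb with two valuations.} Choose $\varepsilon>0$ so that the closed $\varepsilon$-neighbourhood $J^\varepsilon$ of $J$ lies in $I$. Fix an integer $n_0>1/\varepsilon$ and $\theta\in(0,1)$ with $\theta|J|/(1-\theta)\le\varepsilon$. If \eqref{eq:dini} fails, then for each $n\ge n_0$ there are $x_n\in J$, $h_n\in(0,1]$ and $\rho_n\in(0,\varepsilon]$ such that
\[
q_{h_n}(x_n+r)-q_{h_n}(x_n)\ge2\lambda_nr\quad(0\le r\le\rho_n),\qquad \lambda_n:=n\,(1+|q_{h_n}(x_n)|).
\]
Let $R_n$ be the map \eqref{eq:round} of the round $(x_n,h_n,\lambda_n)$. Then
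\[
R_n(r)\ge\kappa_nr\quad(0\le r\le\rho_n),\qquad \kappa_n:=\frac{1+2\lambda_nh_n}{1+\lambda_nh_n}>1 .
\]
By the intermediate value theorem, each $r\in(0,\rho_n]$ equals $R_n(r')$ for some $r'\in(0,r/\kappa_n]$.

Choose $N_n\ge1$ with $\rho_n\kappa_n^{-N_n}\le\theta\rho_{n+1}$. Let block $n$ consist of $N_n$ rounds $(x_n,h_n,\lambda_n)$ followed by a transfer from $x_n$ to $x_{n+1}$. Concatenate the blocks $n_0,n_0+1,\dots$. All leaves lie in $J^\varepsilon$. Each transfer ends the path with probability $1-\theta$, so the result is a plan.

One valuation takes the value $x_n$ at every chance node of block $n$. We construct a second one from the root onwards, writing its values at these nodes as $x_n+r$. Start with the gap $r=\rho_{n_0}$. Suppose that block $n$ is entered with a gap in $(0,\rho_n]$. In each round, pass from $r$ to a preimage $r'$ as above. The gap then reaches the transfer in $(0,\theta\rho_{n+1}]$. The transfer divides it by $\theta$, so block $n+1$ is entered with a gap in $(0,\rho_{n+1}]$. All values lie in the compact set $\{\Phi_h(y):0\le h\le1,\ y\in J^\varepsilon\}$. So we have two different valuations.

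\emph{Step 2. The size of this comb.} Fix $\mu>0$. If $n\ge e^\mu$, then by convexity
\[
e^{\mu h_n}\le1+(e^\mu-1)h_n\le1+\lambda_nh_n .
\]
Let $p_k$ be the probability of completing the first $k$ rounds, and $a_k$ the sum of their amounts. Then $p_ke^{\mu a_k}$ is at most the product of the factors $e^{\mu h}/(1+\lambda h)$ of these rounds. Only finitely many rounds have a factor above $1$. Hence $p_ke^{\mu a_k}\le C_\mu$ for all $k$. Taking the first $k$ with $a_k>a$, if there is one, gives $P(S>a)\le C_\mu e^{-\mu a}$. As $\mu$ is arbitrary, $S$ has all exponential moments. This contradicts the hypothesis and proves \eqref{eq:dini}.

\emph{Step 3. Proof of \eqref{eq:qh}.} Recall that a continuous function $F$ on an interval with $\partial_+F\le C$ satisfies $F(y')-F(y)\le C(y'-y)$ for $y<y'$. Indeed, otherwise $F(x)-(C+\delta)x$ would, for small $\delta>0$, attain its minimum over $[y,y']$ at a point $x<y'$, and there $\partial_+F(x)\ge C+\delta$.

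Apply this to $F=\ell\circ q_h$, where $\ell(u)=\mathrm{sign}(u)\log(1+|u|)$. By \eqref{eq:dini},
\begin{equation}\label{eq:log}
\ell(q_h(y'))-\ell(q_h(y))\le C|J|\qquad\text{for } y<y'\text{ in }J.
\end{equation}
Suppose that $q_{h_k}(y_k)\to+\infty$ for some $y_k\in J_0$ and $h_k\in(0,1]$. Then $h_k\to0$, since $hq_h(y)$ is bounded on $(0,1]\times J$. Let $\alpha=\min J$ and $\alpha_0=\min J_0$. By \eqref{eq:log}, the minimum $m_k$ of $q_{h_k}$ on $[\alpha,\alpha_0]$ tends to $\infty$. Each application of $\Phi_{h_k}$ raises a point of $[\alpha,\alpha_0]$ by at least $m_kh_k$. So $\Phi_{b_k}(\alpha)>\alpha_0$ for some
\[
b_k\le h_k+(\alpha_0-\alpha)/m_k\to0 .
\]
This contradicts the continuity of $\Phi$. The case $q_{h_k}(y_k)\to-\infty$ is excluded in the same way, using $[\max J_0,\max J]$. Thus the $q_h$ are uniformly bounded on $J_0$. Now \eqref{eq:dini} bounds $\partial_+q_h$ from above on $J_0$, and \eqref{eq:qh} follows.

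\emph{Step 4. The generator.} By \eqref{eq:qh}, Helly's selection theorem and a diagonal argument, some sequence $q_{h_k}$ with $h_k\downarrow0$ converges at every point of $I$ to a function $\varphi$ satisfying (L). The identity
\[
\Phi_{a+h}(y)-\Phi_a(y)=h\,q_h(\Phi_a(y))
\]
shows that the orbits are locally Lipschitz, and that their derivative, where it exists, is $\varphi(\Phi_a(y))$.
\end{proof}

\section{Characterizing singular recursive utility}\label{sec:main}

A simple plan with $S\le K$ defines a clock on $[0,K]$. Let the path spend time $a$ in a waiting or consumption node with amount $a$, pass chance nodes instantly, and then rest in its leaf. Let $A^1_s$ and $A^2_s$ be the times spent up to $s$ in waiting and in consumption nodes. Let $\mc G_s$ be generated by the node occupied at time $s$, taken right-continuous.

\begin{theorem}\label{thm:main}
(Characterization of singular recursive utility) For a utility $U$, the following are equivalent.
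\begin{itemize}
\item[(i)] $U$ satisfies (A1)--(A5).
\item[(ii)] There are an increasing homeomorphism $v$ of $\mb R$ onto an open interval $I$ and an admissible pair $(f,g)$ on $I$ such that $v(U(P))=E[Y_0]$ for every simple plan $P$. Here $Y$ solves \eqref{eq:clock} for the clock of $P$, and the terminal value is the outcome of $P$ in the scale $v$.
\end{itemize}
In this case $D$ and $G$ are the flows of $f$ and $g$. The scale $v$ is unique up to increasing affine maps. Given $v$, the drivers are unique except for their values at their jumps.
\end{theorem}

\begin{proof}
Let $D,G$ be the flows of an admissible pair, and compute the values of a simple plan by the rules of Lemma~\ref{lem:KP}. While the path is in a waiting or consumption node, with time $b$ left and a child of value $y$, put $Y_s=D_b(y)$ or $G_b(y)$. In the leaf put $Y_s=\eta$. This process solves the inclusion between lotteries, and its jumps have conditional mean zero. So it solves \eqref{eq:clock}, and $E[Y_0]$ is the value of the root. Thus (ii) says exactly that $U$ is the recursion of Lemma~\ref{lem:KP} for the flows of an admissible pair.

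\emph{(ii) implies (i).} Axioms (A1)--(A3) follow from Lemma~\ref{lem:KP}, and (A4) from Theorem~\ref{thm:exist}. Let $u,u'$ be valuations of a plan as in (A5), with values in a compact interval $J$. Orbits are monotone, so an orbit segment with both ends in $J$ lies in $J$. By \eqref{eq:lipflow} and backward induction from depth $k$,
\[
|u-u'|(\text{root})\le|J|\;E\big[e^{LS}\,\mathbf 1_{\{\text{no leaf is reached within }k\text{ steps}\}}\big].
\]
The right side tends to $0$ by dominated convergence. Every node is reached with positive probability, so the same argument applies to every subplan. Hence $u=u'$.

\emph{(i) implies (ii).} Take $v,D,G$ from Lemma~\ref{lem:KP}. Proposition~\ref{prop:key}, applied to $D$ and to $G$, gives functions $f$ and $g$ satisfying (L). By \eqref{eq:mono}, the orbits of $D$ and $G$ are the only solutions of the corresponding inclusions. It remains to prove (N).

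Let $\Gamma=\max(f,g,0)$ and suppose that $c_0=\int_y^{\sup I}du/\Gamma(u)<\infty$. Fix $y<y'<y''$ in $I$. The function $\Gamma$ satisfies (L), so for $x\in[y,y']$,
\[
c_0\ge\int_0^{y''-y'}\frac{dr}{\Gamma(x)+Lr}.
\]
Hence $\Gamma\ge c$ on $[y,y']$ for some $c>0$. Since $f$ and $g$ have one-sided limits, we can cut $[y,y']$ into finitely many intervals in whose interiors both oscillate by at most $c/4$. In the interior of each interval, one driver $\gamma_i$ is at least $\Gamma/2$ throughout. Inverting $\int du/\gamma_i(u)$ gives a solution of its inclusion, so its flow crosses the interval with an amount at most $2\int du/\Gamma(u)$.

Composing these flows, we obtain a deterministic plan of size at most $2c_0$, with outcome $y$ and value $y'$. As $y'\uparrow\sup I$ this contradicts (A4). The other half of (N) is symmetric.

Finally, the uniqueness of $v$ is part of Lemma~\ref{lem:KP}. At a continuity point $y$ of $g$, the inclusion gives $g(y)=\lim_{h\downarrow0}(G_h(y)-y)/h$, and likewise for $f$.
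\end{proof}

\section{Gulps and local substitution}\label{sec:gulps}

We now return to calendar time. Throughout this section $(f,g)$ is admissible, with flows $D$ and $G$. Let $\mb F=(\mc F_t)_{0\le t\le T}$ be a filtration with $\mc F_0$ trivial. Let $\eta$ be $\mc F_T$-measurable, with values in a compact subset of $I$. A \emph{consumption process} is an adapted nondecreasing c\`adl\`ag process $\xi$ with $\xi_{0-}=0$. Its continuous part is denoted by $\xi^c$. The precise form of \eqref{eq:DO} is
\begin{equation}\label{eq:cal}
Y_t=E\Big[\eta+\int_t^T\phi^1_s\,ds+\int_t^T\phi^2_s\,d\xi^c_s+\sum_{t<s\le T}\big(G_{\Delta\xi_s}(Y_s)-Y_s\big)\,\Big|\,\mc F_t\Big],
\end{equation}
with $\phi^1\in[f](Y)$ and $\phi^2\in[g](Y)$ almost everywhere for the respective measures. Solutions are understood as in Section~\ref{sec:bsde}. The utility of $\xi$ is $V(\xi)=G_{\xi_0}(Y_0)$.

This treatment of jumps is that of Marcus (1981). Becherer and Sun (2025) study it, and the stretching of time used below, for BSDEs with smooth coefficients and deterministic or independent integrators.

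For $h=T/N$ and $t_k=kh$, put $c_0=\xi_0$ and $c_k=\xi_{t_k}-\xi_{t_{k-1}}$. The rules of Lemma~\ref{lem:KP} give the discrete-time recursion
\begin{equation}\label{eq:disc}
V^h_N=G_{c_N}(\eta),\qquad V^h_k=G_{c_k}\Big(D_h\big(E[V^h_{k+1}|\mc F_{t_k}]\big)\Big).
\end{equation}

\begin{theorem}\label{thm:limit}
(Continuous-time limit) For every bounded consumption process $\xi$, equation \eqref{eq:cal} has exactly one solution, and $V^h_0\to V(\xi)$ as $h\to0$.
\end{theorem}

\begin{proof}
Let $\Lambda_t=t+\xi_t$ and fix a constant $K>\Lambda_T$. For $s\in[0,K]$ put
\[
\tau_s=\inf\{t:\Lambda_t>s\}\wedge T,\qquad \mc G_s=\mc F_{\tau_s},\qquad A_s=(\tau_s,\ s\wedge\Lambda_T-\tau_s).
\]
The stopping times $\tau_s$ are nondecreasing and $1$-Lipschitz in $s$, and $s\wedge\Lambda_T=s\wedge\Lambda_{\tau_s}$. So $A$ is a clock. On a jump interval $[\Lambda_{t-},\Lambda_t]$ we have $\tau_s=t$ and $dA=(0,ds)$. Outside these intervals, $\tau$ carries $dA^1$ to $dt$ and $dA^2$ to $d\xi^c$. By optional sampling, the bounded $(\mc G_s)$-martingales are the processes $M_{\tau_s}$ with $M$ a bounded $\mb F$-martingale. Since $\Lambda$ is strictly increasing, it is the inverse time change: $\tau_{\Lambda_t}=t$ and $\mc G_{\Lambda_t}=\mc F_t$.

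Let $\tilde Y$ solve \eqref{eq:clock}. Its martingale part is constant on each jump interval, so there $\tilde Y_s=G_{\Lambda_t-s}(\tilde Y_{\Lambda_t})$. Changing variables in the integrals shows that $Y_t=\tilde Y_{\Lambda_t}$ solves \eqref{eq:cal}. Conversely, if $Y$ solves \eqref{eq:cal}, the same change of variables shows that $\tilde Y_s=G_{(\Lambda_{\tau_s}-s)^+}(Y_{\tau_s})$ solves \eqref{eq:clock}. So Theorem~\ref{thm:exist} gives existence and uniqueness, and $V(\xi)=\tilde Y_0$.

Let $[t]$ be the largest grid point not exceeding $t$. Then $V^h_0$ is the utility of the process $\xi_{[t]}$ in the filtration $(\mc F_{[t]})$. Indeed, the solution of \eqref{eq:cal} for these data is $D_{t_{k+1}-t}(E[V^h_{k+1}|\mc F_{t_k}])$ on $[t_k,t_{k+1})$. Mark the corresponding objects by $h$. We check the hypotheses of Lemma~\ref{lem:stab}. We have
\begin{equation}\label{eq:tau}
\tau_s=\int_0^T\mathbf 1_{\{\Lambda_t\le s\}}\,dt ,
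\end{equation}
and $\Lambda_t=s$ for at most one $t$. As $\Lambda^h_t\to\Lambda_t$ for a.e.\ $t$ and $\Lambda^h_T=\Lambda_T$, it follows that $\tau^h_s\to\tau_s$ and $A^h_s\to A_s$.

Let $H$ be bounded and $M_t=E[H|\mc F_t]$, so that $E[H|\mc G^h_s]=M_{[\tau^h_s]}$. This converges to $M_{\tau_s}$ if $M$ is continuous at $\tau_s$. Suppose instead that $t=\tau_s$ is a jump time of $M$. Discarding countably many $s$ on each path, we may assume that $s>\Lambda_{t-}$. Let $t^h$ be the first grid point with $t^h\ge t$. For $u<t^h$ and small $h$ we have $\Lambda^h_u\le\Lambda_{t-}+h<s$. Hence $[\tau^h_s]\ge t^h\ge t$, and $M_{[\tau^h_s]}\to M_t$ by right-continuity. Bounded convergence and Lemma~\ref{lem:stab} complete the proof.
\end{proof}

We say that $V$ has \emph{local substitution} in $\mb F$ if, for each $\eta$ and each constant $c$, it is continuous on $\{\xi:\xi_T\le c\}$ for the norm of Hindy and Huang (1992),
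\[
\|\xi-\xi'\|=E\Big[\int_0^T|\xi_t-\xi'_t|\,dt+|\xi_T-\xi'_T|\Big].
\]
Recall that $\mb F$ is \emph{quasi-left-continuous} if its bounded martingales do not jump at predictable times. Brownian and Brownian--Poisson filtrations have this property.

\begin{theorem}\label{thm:HH}
(Local substitution)
\begin{itemize}
\item[(a)] $V$ has local substitution in every quasi-left-continuous filtration.
\item[(b)] $V$ has local substitution for all filtrations and all horizons $T$ if and only if $g$ is affine.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\|\xi^n-\xi\|\to0$ with $\xi^n_T\le c$. Passing to subsequences, we may assume that a.s.\ $\xi^n_t\to\xi_t$ for a.e.\ $t$ and for $t=T$. By \eqref{eq:tau}, $\tau^n_s\to\tau_s$ and $A^n_s\to A_s$.

Fix $s$ and a bounded martingale $M$. The stopping times $\sigma_n=\inf_{k\ge n}\tau^k_s$ increase to $\tau_s$, so $M_{\sigma_n}\to M_{\tau_s}$ a.s.\ by quasi-left-continuity. On the event that $\tau^k_s<\tau_s$ infinitely often, we have $\sigma_n<\tau_s$ for all $n$, and hence $M$ is continuous at $\tau_s$. Off this event we use right-continuity. In both cases $M_{\tau^n_s}\to M_{\tau_s}$. Lemma~\ref{lem:stab} gives $V(\xi^n)\to V(\xi)$.

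(b) Let $g(y)=b+\kappa y$, and extend $G$ to the affine flow on $\mb R$, defined for all real amounts. We use the approximations \eqref{eq:sandwich}. For large $m$ they stay in $J'$ and leave $g$ unchanged there. As in Lemma~\ref{lem:stab}, it therefore suffices to treat a bounded Lipschitz $f$. We have $\partial_yG_a(y)=e^{\kappa a}$ and $\partial_aG_a(y)=e^{\kappa a}g(y)$. So the $dA^2$ terms cancel in the product rule for $G_{A^2_s}(\tilde Y_s)$. Consequently $\hat Y_t=G_{\xi_t}(Y_t)$ satisfies
\[
\hat Y_t=E\Big[G_{\xi_T}(\eta)+\int_t^Te^{\kappa\xi_s}f\big(G_{-\xi_s}(\hat Y_s)\big)\,ds\,\Big|\,\mc F_t\Big].
\]
Since $\hat Y_0=V(\xi)$, Gronwall's inequality gives $|V(\xi)-V(\xi')|\le C\|\xi-\xi'\|$ for $\xi_T,\xi'_T\le c$.

Conversely, let $\eta$ take two values, and let $\mc F_t$ be trivial for $t<T$. The processes $a\mathbf 1_{[T-1/n,T]}$ converge to $a\mathbf 1_{\{T\}}$. Their utilities are $D_{T-1/n}(G_a(D_{1/n}(E\eta)))$, while the limit has utility $D_T(E[G_a(\eta)])$. So local substitution gives
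\[
D_T\big(G_a(E\eta)\big)=D_T\big(E[G_a(\eta)]\big).
\]
Letting $T\downarrow0$ shows that every $G_a$ is affine. Then $g$ agrees with an affine function at its continuity points, and hence everywhere by (L).
\end{proof}

\begin{remark}
One might read a jump in \eqref{eq:DO} as the Stieltjes increment $G_a(y)=y+ag(y)$. For $g>0$ the semigroup law then gives $g(y+ag(y))=g(y)$ for all $a\ge0$. So this reading violates (A2) unless $g$ is constant.
\end{remark}

\section{Necessary and sufficient conditions for uniqueness}\label{sec:uniq}

Combs can be realized in the filtration of a Brownian motion $B$. This gives exact uniqueness criteria for the equation
\begin{equation}\label{eq:brown}
dY_t=-g(Y_t)\,d\xi_t+Z_t\,dB_t,\qquad Y_T=\eta .
\end{equation}
We say that \emph{uniqueness holds on a class} of continuous consumption processes, with $\xi_0=0$, if \eqref{eq:brown} has at most one bounded solution $Y$ for every $\xi$ in the class and every bounded $\eta$. Let $\omega_J$ denote the modulus of continuity of $g$ on $J$.

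\begin{theorem}\label{thm:uniq}
Let $g:\mb R\to\mb R$ be bounded and continuous, and let $\mb F$ be the Brownian filtration.
\begin{itemize}
\item[(a)] Uniqueness holds on $\{\xi:E[e^{\mu\xi_T}]<\infty\text{ for all }\mu\}$ if and only if $g$ satisfies (L).
\item[(b)] Uniqueness holds on $\{\xi:E[\xi_T]<\infty\}$ if and only if $g$ is nonincreasing.
\item[(c)] Assume that $g$ is nondecreasing. Uniqueness holds on the bounded $\xi$ if and only if $\int_0^1dr/\omega_J(r)=\infty$ for every compact interval $J$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $Y,Y'$ be solutions with values in $J$. In (a) and (b), the process $e^{2L\xi}(Y-Y')^2$ is a local submartingale, as in \eqref{eq:sub}, with $L=0$ in (b). It is dominated by the integrable variable $|J|^2e^{2L\xi_T}$, so it vanishes.

In (c), $\omega_J$ is subadditive, so it has a concave majorant not exceeding $2\omega_J$. Make the time change of Theorem~\ref{thm:limit} and put $u(s)=E|\tilde Y_s-\tilde Y'_s|$. Jensen's inequality gives $u(s)\le2\int_s^K\omega_J(u(r))\,dr$, and $u=0$ by Osgood's lemma.

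\emph{Necessity.} In each case, uniqueness for deterministic linear $\xi$ implies forward uniqueness for $\dot y=g(y)$. So this equation defines a semiflow $\Phi$ on $\mb R$. Its quotients satisfy $|q_h|\le\sup|g|$, and $q_h\to g$ locally uniformly.

Consider a comb with $E[S]<\infty$ and a valuation of it. Choose $0=t_0<t_1<\dots\uparrow T$, and assign the intervals $[t_k,t_{k+1}]$, in order, to the nodes which are not leaves. As long as the path has not ended, proceed as follows.
\begin{itemize}
\item At an action node whose child has value $y$, let $\xi$ grow linearly by the amount of the node, and put $Y_t=\Phi_{\xi_{t_{k+1}}-\xi_t}(y)$.
\item At a chance node, keep $\xi$ constant. End the path if $B_{t_{k+1}}-B_{t_k}$ exceeds the level that gives the required probability. Let $Y_t$ be the conditional expectation of the value of the child.
\end{itemize}
Keep $\xi$ and $Y$ constant once the path has ended, which happens a.s.\ before $T$. Then $\xi_T=S$, and $Y_T$ is the outcome. The process $Y+\int g(Y)d\xi$ is a martingale on each $[0,t_k]$, and it is dominated by $C(1+S)$. So it is a martingale on $[0,T]$, and $Y$ solves \eqref{eq:brown}. Neither $\xi$ nor $\eta$ depends on the valuation. Hence a comb with two valuations gives two bounded solutions.

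(a) By what was just shown, the hypothesis of Proposition~\ref{prop:key} holds. Let $h\downarrow0$ in \eqref{eq:qh}.

(b) Suppose that $g(x+r)>g(x)$ for some $x$ and $r>0$. For small $h$, the number $\lambda=(q_h(x+r)-q_h(x))/r$ is positive. The round $(x,h,\lambda)$ has $R(0)=0$ and $R(r)=r$. Repeating it forever gives a comb with two valuations, and $S/h$ is geometric.

(c) Suppose that $\int_0^1dr/\omega_J(r)<\infty$. With $r_n=2^{-n}$ and $\omega_n=\omega_J(r_n)$, we have $\sum r_n/\omega_n<\infty$. In particular $32r_n\le\omega_n$ for all $n\ge n_0$, say. As $g$ is nondecreasing, there is $x_n\in J$ with $g(x_n+r)-g(x_n)\ge\omega_n$ for all $r\ge r_n$. Choose $h_n\le\min(1,4r_n/\omega_n)$ so that
\[
q_{h_n}(x_n+r)-q_{h_n}(x_n)\ge\tfrac34\omega_n\qquad(r_n\le r\le8r_n).
\]
For these $r$, the round $(x_n,h_n,1)$ satisfies
\[
R(r)-r\ge\frac{h_n}{1+h_n}\big(\tfrac34\omega_n-r\big)\ge\tfrac14h_n\omega_n .
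\]
So each gap $r\in(2r_n,8r_n]$ has a preimage in $(0,r-h_n\omega_n/4]$.

Now argue as in Step 1 of Proposition~\ref{prop:key}. Enter block $n$ with a gap in $(0,8r_n]$, and use these rounds until the gap is at most $2r_n$. This takes an amount at most $24r_n/\omega_n+h_n\le28r_n/\omega_n$. A transfer from $x_n$ to $x_{n+1}$ with $\theta=1/2$ then leaves a gap in $(0,8r_{n+1}]$. The resulting comb has two valuations and bounded size.
\end{proof}

\begin{remark}
If $g>0$, the equation $\dot y=g(y)$ has unique solutions whatever the modulus of $g$. For positive drivers, the conditions in Theorem~\ref{thm:uniq} are therefore due to risk alone. Part (b) shows that an ordinary Lipschitz condition does not give uniqueness for all integrable $\xi$. Theorem 3.1 of Dahl and {\O}ksendal (2017) uses a different, integrated condition, which involves $\xi$. For bounded $\xi$ and drivers that are not monotone, we do not obtain an exact criterion.
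\end{remark}

\section{Applications}\label{sec:appl}

\begin{example}\label{ex:pv}
Let an outcome $w>0$ be a final gulp. Suppose that the agent ranks sure plans by their present value at a rate $\rho>0$,
\[
\int_{[0,T]}e^{-\rho t}\,d\xi_t+e^{-\rho T}w .
\]
Suppose that instantaneous lotteries are ranked by the expectation of a continuous, strictly increasing function $v$ on $(0,\infty)$. Recursivity then determines the utility of all simple plans, with
\[
D_a(v(w))=v(e^{-\rho a}w),\qquad G_a(v(w))=v(w+a).
\]
\end{example}

After relabelling outcomes by $\log w$, this fits Section~\ref{sec:problem}. Axioms (A1)--(A4) hold for every $v$. On finite trees, then, the attitude to risk can be chosen freely. Determinacy removes this freedom.

\begin{theorem}
The utility of Example~\ref{ex:pv} satisfies (A5) if and only if $v$ has a strictly positive, locally Lipschitz derivative. In that case it is the singular recursive utility with
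\begin{equation}\label{eq:pv}
f(v(w))=-\rho w\,v'(w),\qquad g(v(w))=v'(w).
\end{equation}
\end{theorem}

\begin{proof}
If $v'$ is positive and locally Lipschitz, the drivers \eqref{eq:pv} are locally Lipschitz, with flows $D$ and $G$. The integrals in (N) become $\int^\infty dw$ and $\int_0dw/(\rho w)$, which diverge. So Theorem~\ref{thm:main} gives (A5).

Conversely, assume (A5) and take $f,g$ from Theorem~\ref{thm:main}. The orbits of $G$ are locally Lipschitz, so $v$ is. The orbits of $D$ and $G$ are strictly monotone and the drivers have countably many jumps, so \eqref{eq:pv} holds for a.e.\ $w$. By (L), for $w<w'$ in a subset of full measure of any compact interval,
\[
v'(w')-v'(w)\le C(w'-w),\qquad w'v'(w')-wv'(w)\ge-C(w'-w).
\]
As $v'$ is locally bounded, these inequalities give $|v'(w')-v'(w)|\le C'(w'-w)$. Hence $v$ has a locally Lipschitz derivative. Since $g(y+)\le g(y)\le g(y-)$, the identity $g\circ v=v'$ then holds everywhere. A zero of $v'$ would give a rest point of $G$, and $G$ has none.
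\end{proof}

Thus the Arrow--Pratt coefficient $-v''/v'$ must exist almost everywhere and be locally bounded, although the axioms mention no derivative. Even a concave kink is excluded. Discounting matters here. For $\rho=0$ and $v(w)=\min(2w-1,w)$, the drivers $f=0$ and $g=1+\mathbf 1_{\{y<1\}}$ are admissible, so discontinuous drivers do occur in Theorem~\ref{thm:main}.

For $v(w)=w^{1-R}$ with $0<R<1$, we get $f(y)=-\rho(1-R)y$ and $g(y)=(1-R)y^{-R/(1-R)}$. For continuous $\xi$, the process $e^{-\rho(1-R)t}Y_t$ then solves the Epstein--Zin singular BSDE of Chen, Park and Wong (2024), here with a fixed horizon. Theorems~\ref{thm:limit} and \ref{thm:HH}(a) extend this utility to all bounded consumption processes with gulps, obtain it as a limit from discrete time, and give it local substitution in the Brownian filtration.

\end{document}
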